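# Spurious Non-Invertibility in SVARMA Models: The Limit Law of the Estimated Partial Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

Possibly non-invertible structural VARMA (SVARMA) models are fitted one fundamentalness regime at a time, and the regime with the largest likelihood is reported. This article derives the limit law of the reported regime. The shocks are independent with known, smooth, non-Gaussian densities. The AR order is correct, with non-singular highest coefficient, and the parameter set is compact with all observationally equivalent systems in its interior. The estimated regime is consistent if and only if every column of the true MA polynomial has the fitted degree. Otherwise, the likelihood delays shocks at random.

We quantify this for a periodic likelihood and, under exponential tails, for the exact MA likelihood. An invertible system with $N$ columns of smaller degree is declared invertible with asymptotic probability at most $1/(N+1)$, and at most $\gamma^N$ for an absolute constant $\gamma<1$. With $r$ superfluous lags in dimension $n$, this probability is $O(r^{-n/2})$, uniformly over invertible systems of given AR order and over densities. The exponent is sharp: in invertible MA models with equal column degrees, the delays approach independent arcsine variables as the Fisher information grows. For large $r$, half of the superfluous zeros are placed inside the unit circle on average. Penalising the zeros inside the unit circle restores consistency.

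**Keywords:** Non-invertibility, Wiener-Hopf factorisation, informational delays, model selection, arcsine law

**JEL classification:** C32, C51, C52

## 1 Introduction

Whether economic agents know more than an outside observer is, in a SVARMA model, a question about the zeros of the MA polynomial matrix. Non-Gaussian shocks make it an empirical question. Funovits (2020) organises the parameter space by the partial indices of the Wiener-Hopf factorisation (WHF), and allows for zeros at zero in order to model informational delays. Since all regimes with given orders $(p,q)$ have the same number of parameters, he compares them by BIC, that is, by their maximised likelihoods. In this article, we ask what this comparison converges to.

To see the difficulty, fit a univariate MA(1) model to non-Gaussian white noise. The invertible regime contains the truth as $y_t=\varepsilon_t+0\cdot\varepsilon_{t-1}$. The non-invertible regime also contains it, as $y_t=0\cdot\eta_t+\eta_{t-1}$ with $\eta_t=\varepsilon_{t+1}$. The first fit spends its spare parameter on a lag and the second on a lead. Under the exact likelihood, each wins with limiting probability one half.

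In a multivariate model, every column of the MA polynomial whose degree is below $q$ creates such a choice. This may happen even when $q$ is the correct order. We obtain the joint limit law of these choices (Theorem 1) and bounds on the probability that an invertible system is recognised as such (Theorem 2). An arcsine law shows that the bounds have the right order (Theorem 3). With many superfluous lags, the limit forgets the system altogether (Theorem 4). Theorems 2 and 3 concern invertible systems and likelihoods which are invariant under delays. Theorems 1 and 4 also cover non-invertible systems and the zero-padded likelihood of Funovits (2020). The standing assumptions are stated in Section 2.

Next, we discuss related work. The likelihood theory of Lii and Rosenblatt (1992, 1996), Gouriéroux, Monfort and Renne (2020) and Funovits (2020, 2024) is centred on an identified parameter value. Velasco (2023) and Hecq and Velasquez-Gaviria (2023) select root locations with higher order spectra. Closest to our question is Gouriéroux and Jasiak (2018), who obtain consistency of the maximum likelihood (ML) estimator of the non-causal order of an autoregression. It is well known that shocks are identified only up to shifts (Chan and Ho, 2004), and that delays create competing optima in blind equalisation (Ding et al., 1991). We have not found the resulting law of the estimated regime in the literature, even for one variable.

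The general form of the limit, a comparison of Gaussian projections on several tangent spaces, goes back to Chernoff (1954); see Vuong (1989) and Drton (2009). Our bounds come from the particular geometry of these spaces. Random walks and arcsine laws also govern AIC in nested models (Shibata, 1976; Woodroofe, 1982). Here the competitors have equal dimension, so that no penalty on the number of parameters separates them.

Section 2 introduces the model, and Section 3 finds all maximisers of the population likelihood. Section 4 derives the limit law and a consistent selection rule. Section 5 contains the main results on spurious non-invertibility. The Appendix controls the likelihood at the ends of the sample.

We write $z$ for a complex variable and for the backward shift, and $\iota_j$ for the $j$-th unit vector. For $d\in\mathbb Z^n$, we put $z^d=\operatorname{diag}(z^{d_1},\dots,z^{d_n})$ and $|d|=\sum_j d_j$. Orthogonal sums and differences of subspaces are denoted by $\oplus$ and $\ominus$. Finally, $u_s=\binom{2s}{s}4^{-s}$, which is asymptotic to $(\pi s)^{-1/2}$.

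## 2 Model

Consider the $n$-dimensional system
$$a(z)y_t=b(z)\varepsilon_t,\qquad a(z)=I_n-a_1z-\dots-a_pz^p,\qquad b(z)=b_0+\dots+b_qz^q,$$
where the static shock transmission matrix and the scalings are absorbed in $b(z)$. The parameter $\theta=(a,b)$ is *admissible* if $\det a(z)\ne0$ for $|z|\le1$ and $\det b(z)\neq0$ for $|z|=1$. Its transfer function is $K_\theta=a^{-1}b$.

The *regime* $m(b)$ is the number of zeros of $\det b(z)$ in the open unit disc. It is locally constant, and $b$ is invertible if $m(b)=0$. On an open and dense set, the partial indices of $b$ are $\kappa+1$ ($k$ times) and $\kappa$ ($n-k$ times), where $m(b)=n\kappa+k$ and $0\le k<n$ (Gohberg and Krein, 1960). Selecting $(\kappa,k)$ is therefore the same as selecting $m$. We use the coefficients of $b$ as coordinates because they remain valid at non-generic partial indices.

**Assumption 1 (Shocks).** The $\varepsilon_{i,t}$ are independent over $i$ and $t$. The variable $\varepsilon_{i,t}$ has a known, positive, three times continuously differentiable, non-Gaussian density $f_i$ with mean zero, variance one and finite fourth moment. The score $\psi_i=-f_i'/f_i$ has bounded first and second derivatives.

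Examples are logistic densities, Student densities with more than four degrees of freedom, and mixtures of two normal densities with a common variance. Put $F(x)=\prod_if_i(x_i)$. Integration by parts gives $\mathbb E\psi_i=0$, $\mathbb E\psi_i\varepsilon_{i}=1$ and
$$J_i:=\mathbb E\psi_i^2=\mathbb E\psi_i'>1,\qquad \tilde J_i:=\operatorname{Var}(\psi_i\varepsilon_i)=1+\mathbb E\psi_i'\varepsilon_i^2>0 .$$

**Assumption 2 (True system).** The data are the stationary solution for an admissible, left-coprime pair $(a^\circ,b^\circ)$ with transfer function $K^\circ$. Either $p=0$ or $a_p^\circ$ is non-singular. No column of $b_0^\circ$ is zero.

The last condition is a normalisation, achieved by re-dating shocks. Put $m^\circ=m(b^\circ)$. Let $q_j$ be the degree of column $j$ of $b^\circ(z)$, and define
$$r_j=q-q_j,\qquad r=\min_jr_j,\qquad \mathcal D=\prod_{j=1}^n\{0,\dots,r_j\}.$$
Column $j$ is *short* if $r_j\ge1$, and $N$ is the number of short columns. If the MA order is too large, then $r\geq1$ and $N=n$. If it is correct, $N$ is the number of zero columns of $b_q^\circ$.

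Let $\mathcal P$ be the group of signed permutation matrices which preserve the law of $\varepsilon_t$. The systems $(a^\circ,b^\circ z^dP)$, with $d\in\mathcal D$ and $P\in\mathcal P$, all generate the same law. We call them the *copies* of the true system and write $\theta^d=(a^\circ,b^\circ z^d)$. The copy $\theta^d$ lies in regime $m^\circ+|d|$. If $b^\circ$ is invertible, its partial indices are the $d_j$ in decreasing order.

**Assumption 3 (Parameter set).** $\Theta$ is a compact set of admissible parameters which contains all copies in its interior.

## 3 Identifiability Analysis

**Lemma 1.** *If $\alpha(z)$ is a polynomial matrix of degree at most $p$ and $\alpha(a^\circ)^{-1}b^\circ$ is a Laurent polynomial, then $\alpha(z)=\alpha(0)a^\circ(z)$.*

*Proof.* Put $U=\alpha(a^\circ)^{-1}$. By coprimeness, $a^\circ G+b^\circ H=I_n$ for some polynomial matrices $G,H$. Hence $U=\alpha G+(Ub^\circ)H$ is a Laurent polynomial. It is bounded at zero and, by Assumption 2, at infinity. It is therefore constant. ∎

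Define
$$\Gamma(c)=\frac1{2\pi}\int_{-\pi}^{\pi}\log|\det c(e^{i\omega})|\,d\omega,$$
and note that $\Gamma(a)=0$ for admissible $a$. With the two-sided residuals $\tilde\varepsilon_t(\theta)=K_\theta^{-1}(z)y_t$, the population log-likelihood is
$$L(\theta)=\mathbb E\log F(\tilde\varepsilon_0(\theta))-\Gamma(b).$$
The following result is in the spirit of Donoho (1981) and Chan and Ho (2004). We include a proof, based on the equality case of the Fisher information inequality, because we need the exact set of maximisers.

**Proposition 1.** *Under Assumptions 1 and 2, the admissible maximisers of $L$ are exactly the copies.*

*Proof.* Put $c=K_\theta^{-1}K^\circ$ and $x_t=c(z)\varepsilon_t$. Let $x^{(M)}$ result from applying $c(z)$ to the periodic extension of $(\varepsilon_t)_{-M/2<t\le M/2}$. The Kullback-Leibler divergence of one period of $x^{(M)}$ from $F^{\otimes M}$ is
$$M\,\mathbb E\log F(\varepsilon_0)-\sum_{\zeta^M=1}\log|\det c(\zeta)|-M\,\mathbb E\log F(x_0^{(M)}).$$
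Since $x^{(M)}_t\to x_t$ in $L^2$, this expression divided by $M$ tends to $L(\theta^0)-L(\theta)$. Divergence from a product measure is superadditive over blocks and lower semicontinuous. Thus, for every $h$,
$$L(\theta^0)-L(\theta)\ge h^{-1}\,\mathrm{KL}\big(\operatorname{law}(x_1,\dots,x_h)\,\|\,F^{\otimes h}\big)\ge0 .$$

Suppose that $L(\theta)=L(\theta^0)$. Then $(x_t)$ has the law of $(\varepsilon_t)$, and $c$ is unitary on the unit circle. Its coefficients satisfy $\sum_{j,h}c_{ij,h}^2=\sum_{i,h}c_{ij,h}^2=1$. Put $R_i=\sum_{j,h}c_{ij,h}\psi_j(\varepsilon_{j,-h})$. Integration by parts in each $\varepsilon_{j,-h}$ gives $\mathbb E R_i\psi_i(x_{i,0})=J_i$, so that
$$\sum_i\mathbb E\big(R_i-\psi_i(x_{i,0})\big)^2=\sum_{i,j,h}c_{ij,h}^2J_j-\sum_iJ_i=0 .$$
Hence $\psi_i(x_{i,0})=R_i$ almost surely.

If $c_{ij,h}\neq0$, we fix all other shocks and differentiate in $\varepsilon_{j,-h}$ to obtain $\psi_i'(x_{i,0})=\psi_j'(\varepsilon_{j,-h})$ almost surely. Two non-zero coefficients in row $i$ would make two independent variables of this form equal. Some $\psi_j'$ would then be constant and $f_j$ Gaussian. Thus each row has one non-zero coefficient, and $K_\theta=K^\circ z^dP$ with $d\in\mathbb Z^n$ and $P\in\mathcal P$.

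Lemma 1 with $\alpha=a$ gives $a=a^\circ$. Therefore $b=b^\circ z^dP$, which is a polynomial of degree at most $q$ exactly when $d\in\mathcal D$. Conversely, all copies have the same value of $L$. ∎

**Remark 1.** Fixing the partial indices does not always fix the delays. Take $n=2$, $p=q=1$ and non-singular $a_1$ and $B$. The polynomials $B\operatorname{diag}(z,1)$ and $B\operatorname{diag}(1,z)$ have the same partial indices and generate the same law, but they do not differ by a signed permutation. Theorem 2 in the arXiv version of Funovits (2020) therefore needs a further restriction, such as non-singularity of $b_0$.

## 4 Maximum Likelihood Estimation

### 4.1 Three Likelihood Functions

Competing copies are separated by log-likelihood differences of order one, so the treatment of the sample ends matters. We consider three criteria $\ell_T$.

- **(E) Exact MA likelihood.** $\exp\ell_T(\theta)$ is the joint density of $(b(z)\varepsilon_t)_{t=1}^T$, evaluated at $(a(z)y_t)_{t=1}^T$ with $p$ pre-sample observations. For $p=0$, this is the exact likelihood. *Whenever (E) is used, we also assume that $f_i(x)\le Ce^{-c|x|}$ for some $C,c>0$.*
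- **(P) Periodic likelihood.** $\ell_T(\theta)=\sum_{t=1}^T\log F(\varepsilon_t(\theta))-T\,\Gamma(b)$, where $\varepsilon_t(\theta)$ results from applying $K_\theta^{-1}(z)$ to the periodic extension of $y_1,\dots,y_T$.
- **(Z) Zero-padded likelihood.** This is (P) with the sample extended by zeros instead. It is the criterion of Funovits (2020, Section 4.1).

All three are invariant under $b\mapsto bP$ for $P\in\mathcal P$. The criteria (E) and (P) also take the same value at all copies: for (E) because the laws agree, and for (P) because delays shift the components of the residuals cyclically.

Let $\tilde\ell_T(\theta)=\sum_{t=1}^T\log F(\tilde\varepsilon_t(\theta))-T\,\Gamma(b)$. The next lemma is proved in the Appendix.

**Lemma 2.** *Under Assumptions 1–3, each of the three criteria satisfies*
$$\sup_\Theta\big(|\ell_T-\tilde\ell_T|+|\nabla\ell_T-\nabla\tilde\ell_T|\big)=O_p(1).$$

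Let $\hat\theta_T$ maximise $\ell_T$ on $\Theta$. Let $\hat m_T$ be its regime, and $\hat d_T$ the delay vector of the nearest copy. Write $\ell_T^*(m)$ for the maximum over regime $m$.

### 4.2 Tangent Spaces and Scores

Let $\mathcal H$ be the space of real matrix Laurent series $X(z)=\sum_hX_hz^h$ with square summable coefficients, and put $e_{ij}^h=\iota_i\iota_j^\top z^h$. We give $\mathcal H$ the inner product
$$\|e_{ii}^0\|^2=\tilde J_i,\qquad \|e_{ij}^h\|^2=J_i,\quad\langle e_{ij}^h,e_{ji}^{-h}\rangle=1\quad\text{for }(j,h)\ne(i,0),\tag{1}$$
all other products of these elements being zero. Since $J_iJ_j>1$, the resulting norm is equivalent to the $\ell^2$ norm.

Let $Z$ be the centred Gaussian process on $\mathcal H$ with covariance $\langle\cdot,\cdot\rangle$. For a finite-dimensional subspace $\mathcal V$, let $Q(\mathcal V)$ be the sum of $Z(X)^2$ over an orthonormal basis of $\mathcal V$. It is $\chi^2_{\dim\mathcal V}$ distributed, and orthogonal subspaces give independent variables.

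The tangent space at $\theta^d$ is the set $\mathcal T_d$ of all
$$X=(b^\circ)^{-1}\big(\Delta-\alpha(a^\circ)^{-1}b^\circ\big).\tag{2}$$
Here $\alpha$ is a polynomial matrix of degree at most $p$ with $\alpha(0)=0$, and column $j$ of $\Delta$ contains only the powers $z^{-d_j},\dots,z^{q-d_j}$. By Lemma 1, the map $(\alpha,\Delta)\mapsto X$ is injective, even when $\Delta$ ranges over all Laurent polynomials. Hence the $\mathcal T_d$ are distinct and have the common dimension $n^2(p+q+1)$. Taking $\alpha=0$ and $\Delta=b^\circ e_{ij}^h$ shows that
$$e_{ij}^h\in\mathcal T_d\qquad\text{whenever}\quad -d_j\le h\le r_i-d_j .\tag{3}$$

Put $\Lambda_d=Q(\mathcal T_d)$. For (E) and (P), put $\Upsilon_d=0$. For (Z), put
$$\Upsilon_d=\sum_{j=1}^n\sum_{h=1}^{d_j}\big[\log f_j(\eta^R_{j,h})-\log f_j(\eta^L_{j,h})\big].$$
The sequences $\eta^L$ and $\eta^R$ result from applying $(K^\circ)^{-1}$ to $(y_t1_{\{t\ge1\}})$ and $(y_t^*1_{\{t\le0\}})$, where $y^*$ has the law of $y$, and $y$, $y^*$ and $Z$ are independent.

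### 4.3 Limit Law of the Estimated Regime

**Theorem 1.** *Under Assumptions 1–3, and for each of (E), (P) and (Z), the probability that $\hat m_T=m^\circ+|\hat d_T|$ tends to one. Moreover,*
$$\hat d_T\xrightarrow{d}D:=\operatorname*{arg\,max}_{d\in\mathcal D}\,(\Lambda_d+2\Upsilon_d),$$
$$2\big(\ell_T(\hat\theta_T)-\ell_T^*(m^\circ)\big)\xrightarrow{d}\max_{d\in\mathcal D}(\Lambda_d+2\Upsilon_d)-\Lambda_0 .$$
*The maximiser $D$ is almost surely unique and takes every value in $\mathcal D$ with positive probability. For (E) and (P) with $N\ge1$, no value has probability above $1/2$.*

*Proof.* By Lemma 2 and the uniform ergodic theorem, $\ell_T/T\to L$ uniformly on $\Theta$ in probability. By Proposition 1 and invariance under $\mathcal P$, it suffices to compare the maxima over small closed balls $\mathcal B_d$ centred at the $\theta^d$. On $\mathcal B_d$, the regime is $m^\circ+|d|$, and the maximiser converges in probability to $\theta^d$.

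For $\theta=\theta^d+\delta\in\mathcal B_d$, write $K_\theta=K^\circ(I_n+X_\theta)z^d$. The series $X_\theta$ depends smoothly on $\theta$ in the norm $\sum_h|X_h|$ and vanishes at $\theta^d$. Its derivative there, $\delta\mapsto\dot X_\delta$, is the bijection (2) onto $\mathcal T_d$.

The residuals are $\tilde\varepsilon_t(\theta)=z^{-d}(I_n+X_\theta)^{-1}\varepsilon_t$. Removing the shift $z^{-d}$ alters a fixed number of terms of $\tilde\ell_T$, and their gradients are uniformly $O_p(1)$. By Lemma 2, up to an error $O_p(1)|\delta|$, the difference $\ell_T(\theta)-\ell_T(\theta^d)$ thus equals
$$\sum_{t=1}^T\big[\log F\big((I_n+X_\theta)^{-1}\varepsilon_t\big)-\log F(\varepsilon_t)-\Gamma(I_n+X_\theta)\big].$$

Expand the summand in $X=X_\theta$. Its linear term is the centred variable
$$s_t(X)=\sum_i\psi_i(\varepsilon_{i,t})(X\varepsilon_t)_i-\operatorname{tr}X_0 .$$
Its quadratic term is
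$$-\sum_i\psi_i(\varepsilon_{i,t})(X^2\varepsilon_t)_i-\tfrac12\sum_i\psi_i'(\varepsilon_{i,t})(X\varepsilon_t)_i^2+\tfrac12\operatorname{tr}(X^2)_0,$$
whose expectation is $-\frac12\|X\|^2$ by (1). The third derivatives in $\theta$ have an integrable envelope. With $Z_T=T^{-1/2}\sum_ts_t$, the ergodic theorem therefore gives, uniformly on $\mathcal B_d$,
$$\ell_T(\theta)-\ell_T(\theta^d)=\sqrt T Z_T(\dot X_\delta)-\tfrac T2\|\dot X_\delta\|^2+O_p(1)|\delta|+T|\delta|^2\big(o_p(1)+O_p(1)|\delta|\big).\tag{4}$$

For $(j,h)\ne(i,0)$, the variable $s_t(e_{ij}^h)=\psi_i(\varepsilon_{i,t})\varepsilon_{j,t-h}$ has variance $J_i$. Among the other variables of this family and the $s_t(e_{ii}^0)$, it is correlated only with $s_{t-h}(e_{ji}^{-h})$, and the covariance is one. The $s_t(e_{ii}^0)$ are uncorrelated with variance $\tilde J_i$. Thus (1) is the long-run covariance, and $\operatorname{Var}Z_T(X)\le C\|X\|^2$ for all $T$. The central limit theorem for finitely dependent sequences and truncation of $X$ show that $Z_T\to Z$ in finite-dimensional distribution.

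By (4), the maximiser on $\mathcal B_d$ is $\sqrt T$-consistent. Jointly in $d$,
$$2\Big(\max_{\mathcal B_d}\ell_T-\ell_T(\theta^d)\Big)=\max_{X\in\mathcal T_d}\big(2Z_T(X)-\|X\|^2\big)+o_p(1)\xrightarrow{d}\Lambda_d .$$

For (E) and (P), $\ell_T(\theta^d)=\ell_T(\theta^0)$. For (Z), let $\eta_t$ be the zero-padded residuals at $\theta^0$. Then
$$\ell_T(\theta^d)-\ell_T(\theta^0)=\sum_j\sum_{h=1}^{d_j}\big[\log f_j(\eta_{j,T+h})-\log f_j(\eta_{j,h})\big].$$
These residuals can be approximated in $L^2$ by functions of a bounded number of shocks at the two ends of the sample. Those shocks have a negligible effect on $Z_T$. Hence the difference converges to $\Upsilon_d$, jointly with $Z_T$ and independently of $Z$.

For $d\ne d'$, the difference $\Lambda_d-\Lambda_{d'}$ is a non-zero Gaussian quadratic form and has no atoms. This gives uniqueness and both limits. Next, condition on $\Upsilon$. We have $D=d$ whenever the projection of $Z$ on $\sum_{d'}\mathcal T_{d'}$ is close to a sufficiently large vector which lies in $\mathcal T_d$ and in no other $\mathcal T_{d'}$. This event has positive probability. Finally, two subspaces of equal dimension are interchanged by an orthogonal map, so that $\Lambda_d-\Lambda_{d'}$ is symmetric about zero. ∎

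**Corollary 1.** *Under the assumptions of Theorem 1, $\hat m_T$ converges in probability to a constant if and only if $N=0$, and the constant is then $m^\circ$. For every $N$, the maximiser of*
$$\ell_T^*(m)-c_T\,m,\qquad c_T\to\infty,\quad c_T/T\to0,$$
*equals $m^\circ$ with probability tending to one.*

*Proof.* If $N\geq1$, then $|D|$ is non-degenerate. Regimes $m<m^\circ$ contain no copy and lose an amount of order $T$ against $m^\circ$. Regimes $m>m^\circ$ gain at most $O_p(1)$. ∎

Thus BIC selects the regime consistently once every zero inside the unit circle is counted as one more parameter.

## 5 Spurious Non-Invertibility

### 5.1 Bounds for Invertible Systems

For invertible $b^\circ$, let $\pi_{\rm inv}=\lim_T\mathbb P(\hat m_T=0)=\mathbb P(D=0)$ be the probability that invertibility is recognised.

**Theorem 2.** *Let Assumptions 1–3 hold, let $b^\circ$ be invertible, and use (E) or (P).*

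1. *There is an absolute constant $\gamma<1$ such that $\pi_{\rm inv}\le\min\{1/(N+1),\ \gamma^N\}$.*
2. *If $r\ge2$, then $\pi_{\rm inv}\le C_{n,p}\,r^{-n/2}$, where $C_{n,p}$ depends only on $n$ and $p$.*
3. *If $p=0$, then $\pi_{\rm inv}\le\min\{2^{-N},\ u_{\lfloor r/2\rfloor}^{\,n}\}$.*

None of these bounds depends on the coefficients of the system or on the densities. For example, four variables and one superfluous MA lag lead to a finding of non-invertibility with asymptotic probability at least $4/5$. Without an AR part, the probability is at least $15/16$.

We first describe the geometry. Since $b^\circ$ is invertible, the elements of $\mathcal T_0$ are causal, meaning that they contain no negative powers of $z$. Put $\mathcal U_d=\mathcal T_d\cap\mathcal T_0$. By injectivity of (2), it consists of the elements of $\mathcal T_0$ for which each column $j$ of $\Delta$ has degree at most $q-d_j$. Its codimension in $\mathcal T_0$ and in $\mathcal T_d$ is $n|d|$. By (3) and a dimension count,
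$$\mathcal T_d=\mathcal U_d+\operatorname{span}\{e_{ij}^{-h}:1\le h\le d_j\}\qquad\text{if }\max_jd_j\le r+1.\tag{5}$$

The part of a lead which no lag can explain is
$$w_{ij}^h=e_{ij}^{-h}-J_j^{-1}e_{ji}^h,\qquad h\ge1 .$$
By (1), these vectors are orthogonal to each other and to all causal series, and $\|w_{ij}^h\|^2=J_i-1/J_j$. By (3), $e_{ji}^h\in\mathcal U_d$ if $1\le h\le r_j-d_i$. Therefore,
$$\text{in (5), } e_{ij}^{-h}\text{ may be replaced by }w_{ij}^h\text{ whenever }h\le r_j-d_i.\tag{6}$$

Finally, let $\mathcal V_{j,h}$ consist of all $(b^\circ)^{-1}v(z)\iota_j^\top$, where $v$ is a polynomial vector with $v(0)=0$ and degree at most $q-h$. It has dimension $n(q-h)$. Its elements contain only positive powers and are supported on column $j$. For $d\in\{0,\dots,r\}^n$, formulae (1) and (3) and a dimension count show that the subspace of $\mathcal U_d$ with $\alpha=0$ is
$$\mathcal U_d^*=\mathcal C\oplus\mathcal V_{1,d_1}\oplus\dots\oplus\mathcal V_{n,d_n},\tag{7}$$
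where $\mathcal C$ is the space of constant matrices. If $p=0$, then $\mathcal U_d^*=\mathcal U_d$.

We use the theorem of Sparre Andersen (Feller, 1971, Sections XII.7–8). For a random walk $S$ with independent and identically distributed, symmetric, continuous steps, the maximum of $S(0),\dots,S(s)$ occurs at $h$ with probability $u_hu_{s-h}$.

*Proof of Theorem 2.* We may assume that $N\ge1$.

*Step 1: delaying one shock.* For a short column $j$, put
$$\mathcal E_j=\mathcal T_0\ominus\mathcal U_{\iota_j},\qquad\mathcal F_j=\mathcal T_{\iota_j}\ominus\mathcal U_{\iota_j}.$$
Both spaces have dimension $n$, and $D=0$ implies $Q(\mathcal F_j)\le Q(\mathcal E_j)$. Since $r_j\ge1$, we have $e_{ji}^1\in\mathcal T_0$ for all $i$. Hence (5) gives
$$\mathcal F_j\subset\mathcal E_j\oplus\operatorname{span}\{w_{ij}^1:1\le i\le n\}.$$
Given $Z$ on $\mathcal T_0$, the $N$ events $\{Q(\mathcal F_j)\le Q(\mathcal E_j)\}$ are therefore independent. The $j$-th has a conditional probability $\phi_j$ which depends only on $Z$ on $\mathcal E_j$. Thus $\pi_{\rm inv}\le\mathbb E\prod_j\phi_j$.

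Choose principal vectors for $\mathcal E_j$ and $\mathcal F_j$, that is, orthonormal bases whose cross-Gram matrix is diagonal and non-negative. Let $V$ and $V'$ be the corresponding coordinate vectors of $Z$. Such a Gaussian pair can be realised as conditionally independent and identically distributed, given a common Gaussian component. By Jensen's inequality, $\mathbb P(V\in B,V'\in B)\ge\rho^2$ for every Borel set $B$, where $\rho=\mathbb P(V\in B)$. By exchangeability and the absence of ties,
$$\mathbb E\big[\phi_j1_{\{V\in B\}}\big]=\mathbb P(V\in B,\,|V'|\le|V|)\le\rho-\tfrac12\mathbb P(V\in B,V'\in B)\le\rho-\tfrac12\rho^2 .$$

Applying this to the event $\{\phi_j>x\}$ gives $\mathbb E(\phi_j-x)_+\le(1-x)^2/2$ for $0\le x\le1$. For $N\ge2$, it follows that
$$\mathbb E\phi_j^N=N(N-1)\int_0^1x^{N-2}\,\mathbb E(\phi_j-x)_+\,dx\le\frac1{N+1}.$$
For $N=1$, the same bound holds because $\mathbb E\phi_j=1/2$. Hölder's inequality yields $\pi_{\rm inv}\le1/(N+1)$.

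Now let $p=0$. By (3), the space $\mathcal U_{\iota_j}$ contains all $e_{il}^0$ except possibly those with $l=j$ and $r_i=0$. It also contains $\mathcal V_{l,0}$ for $l\ne j$. From (7) with $d=0$, we obtain
$$\mathcal E_j\subset\mathcal V_{j,0}\oplus\operatorname{span}\{e_{ij}^0,e_{ji}^0:r_i=0\}.$$
These spaces are orthogonal for different short columns. Hence the $\phi_j$ are independent and $\pi_{\rm inv}\le2^{-N}$.

*Step 2: delaying many shocks.* Let $N\ge2$. Fix a set $A$ of $l=\lfloor N/2\rfloor$ short columns and put $\nu=n-l$, so that $l\le\nu$ and $n\le2\nu$. The variables
$$\beta_j=Q\big(\operatorname{span}\{w_{ij}^1:i\notin A\}\big),\qquad j\in A,$$
are independent and $\chi^2_\nu$ distributed. For $B\subset A$, let $d$ be the indicator vector of $B$. By (5) and (6),
$$\mathcal T_d=\mathcal T_B'\oplus\operatorname{span}\{w_{ij}^1:j\in B,\ i\notin A\},\qquad\mathcal T_B'=\mathcal U_d+\operatorname{span}\{e_{ij}^{-1}:j\in B,\ i\in A\}.$$
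Every $w_{ij}^1$ with $j\in A$ and $i\notin A$ is orthogonal to $\mathcal T_0$ and to all $\mathcal T_B'$. Consequently,
$$\Lambda_d-\Lambda_0=\sum_{j\in B}\beta_j+\Xi_B,\qquad\Xi_B=Q(\mathcal T_B'\ominus\mathcal U_d)-Q(\mathcal T_0\ominus\mathcal U_d),$$
and the family $(\Xi_B)$ is independent of $(\beta_j)$.

The two terms of $\Xi_B$ have $l|B|$ and $n|B|$ degrees of freedom. For $0<t\le1/8$, the Cauchy-Schwarz inequality gives
$$\mathbb Ee^{-t\Xi_B}\le(1+4t)^{-l|B|/4}(1-4t)^{-n|B|/4}\le\exp\big\{|B|(\nu t+10\nu t^2)\big\}.$$
Condition on $(\beta_j)$, and take $B=\{j\in A:\beta_j\ge\nu+\sqrt\nu\}$ and $t=1/(20\sqrt\nu)$. By Markov's inequality, the conditional probability of $\Lambda_d\le\Lambda_0$ is at most $e^{-|B|/40}$. Therefore,
$$\pi_{\rm inv}\le\big(1-c_0(1-e^{-1/40})\big)^l,\qquad c_0=\inf_{\nu\ge1}\mathbb P\big(\chi_\nu^2\ge\nu+\sqrt\nu\big).$$
The constant $c_0$ is positive by the central limit theorem. Since $l\ge N/3$, and the case $N=1$ is covered by Step 1, this completes part 1.

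*Step 3: long delays.* For $0\le h\le r$, define
$$S_j(h)=\sum_{g=1}^h\Big[Q\big(\operatorname{span}\{w_{ij}^g:1\le i\le n\}\big)-Q(\mathcal V_{j,g-1}\ominus\mathcal V_{j,g})\Big].$$
All subspaces which appear here are mutually orthogonal and of dimension $n$. Thus $S_1,\dots,S_n$ are independent random walks whose steps are differences of independent $\chi_n^2$ variables. They are independent of $G=Q(\mathcal T_0\ominus\mathcal U_0^*)$, which is $\chi^2_{n^2p}$ distributed and vanishes for $p=0$. With $\mathcal W_d=\operatorname{span}\{w_{ij}^h:1\le h\le d_j\}$, formula (7) gives
$$Q(\mathcal U_d^*\oplus\mathcal W_d)-\Lambda_0=\sum_jS_j(d_j)-G,\qquad d\in\{0,\dots,r\}^n.\tag{8}$$

Put $s=\lfloor r/2\rfloor$. If $\max_jd_j\le s$, then (6) applies to every lead, so that $\mathcal T_d\supset\mathcal U_d^*\oplus\mathcal W_d$. With $M_j(s)=\max_{0\le h\le s}S_j(h)$, we conclude that
$$\pi_{\rm inv}\le\mathbb P\Big(\sum_jM_j(s)\le G\Big).$$
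For $p=0$, the right-hand side is $u_s^n$, which completes part 3.

For general $p$, let $x\ge0$ and $g=\lceil1+x^2\rceil$. Then
$$u_s\ge u_{g+s}\ge\mathbb P\big(M_1(g)\le0,\ S_1(g)\le-\sqrt g\big)\;\mathbb P(M_1(s)\le x).$$
The two events in the first factor are decreasing in the independent steps, and hence positively correlated (Harris, 1960). That factor is therefore at least $u_g\,\mathbb P(S_1(g)\le-\sqrt g)\ge c_n/\sqrt g$. It follows that $\mathbb P(M_1(s)\le x)\le C_n(1+x)u_s$, and so
$$\pi_{\rm inv}\le C_n^n\,\mathbb E(1+G)^n\,u_s^n .$$
This proves part 2. ∎

### 5.2 An Arcsine Law

**Theorem 3.** *Let Assumptions 1–3 hold with $p=0$, and use (E) or (P). Let $b^\circ$ be invertible, with all columns of degree $q-r$. If the densities vary in such a way that $\min_iJ_i\to\infty$, then*
$$\mathbb P(D=d)\longrightarrow\prod_{j=1}^nu_{d_j}u_{r-d_j},\qquad d\in\{0,\dots,r\}^n .$$

*Proof.* By (5), $\mathcal T_d$ is the image of $\mathcal U_d\oplus\mathcal W_d$ under the linear map which fixes $\mathcal U_d$ and sends $w_{ij}^h$ to $e_{ij}^{-h}$. The vectors $J_j^{-1}e_{ji}^h$ are mutually orthogonal with squared norms $1/J_j$. Hence this map differs from the inclusion by at most $\max_{i,j}(J_iJ_j-1)^{-1/2}$ in operator norm.

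The orthogonal projectors on the two spaces thus differ by an operator of bounded rank whose norm tends to zero. By (8),
$$\Lambda_d-\Lambda_0=\sum_jS_j(d_j)+o_p(1).$$
The law of the walks does not depend on the densities. Their maximisers are almost surely unique and independent, and Sparre Andersen's theorem gives their law. ∎

The hypothesis is met by equal mixtures of $\mathcal N(\pm\sqrt{1-\sigma^2},\sigma^2)$ as $\sigma\to0$. Thus $\pi_{\rm inv}$ comes arbitrarily close to $u_r^n$. This equals $2^{-n}$ for $r=1$ and behaves like $(\pi r)^{-n/2}$ for large $r$. Over the class of models in Theorem 2, neither the bound $2^{-N}$ nor the exponent $n/2$ can be improved.

### 5.3 Many Superfluous Lags

We now drop invertibility. For $1\le i,j\le n$, put $\varrho_{ij}=1/(J_iJ_j)$. Let $(\mathsf A_{ij},\mathsf B_{ij},\mathsf H_{ij})$ be independent three-dimensional Brownian motions with covariance matrices
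$$\Sigma_{ij}=\begin{pmatrix}1&\varrho_{ij}&-\varrho_{ij}\\ \varrho_{ij}&1&-\varrho_{ij}\\-\varrho_{ij}&-\varrho_{ij}&2\varrho_{ij}\end{pmatrix}.$$
For $x\in[0,1]^n$, define
$$\mathcal G(x)=\sum_{i,j}\big[\mathsf A_{ij}(1-x_j)+\mathsf B_{ij}(x_i)+\mathsf H_{ij}(\min\{1-x_j,x_i\})\big].$$

**Theorem 4.** *Fix densities and a system satisfying Assumptions 1 and 2. Let $D$ be the limit in Theorem 1, and let $q$, and hence $r$, tend to infinity.*

1. *For (E) and (P), $D/r$ converges in distribution to the almost surely unique maximiser of $\mathcal G$, whose law depends only on $J_1,\dots,J_n$. Moreover, $\mathbb P(D=0)\to0$ and $\mathbb E|D|/(nr)\to1/2$.*
2. *For (Z), suppose that $\mu_j:=\log f_j(0)-\mathbb E\log f_j(\varepsilon_{j,t})>0$ for all $j$. Then $D/r\to(1,\dots,1)$ in probability.*

The condition in part 2 holds if each $f_j$ has its mode at zero or is log-concave.

*Proof.* For $d\in\{0,\dots,r\}^n$, put $\mathcal M_d=\operatorname{span}\{e_{ij}^h:-d_j\le h\le r-d_j\}$. For $d\in\mathcal D$, put $\bar d_j=\min\{d_j,r\}$. By (3), and since the $r_j-r$ are fixed, $\mathcal T_d\cap\mathcal M_{\bar d}$ has bounded codimension in both spaces. A union bound over $O(r^n)$ chi-square variables gives
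$$\max_{d\in\mathcal D}|\Lambda_d-Q(\mathcal M_{\bar d})|=O_p(\log r).\tag{9}$$

The planes spanned by $e_{ij}^h$ and $e_{ji}^{-h}$, for $h\ge1$, are orthogonal to each other and to $\mathcal C$. Let $A_{ij}^h$ and $B_{ij}^h$ be the values of $Q$ on the two lines, and let $A_{ij}^h+B_{ij}^h+H_{ij}^h$ be its value on the plane. Then
$$Q(\mathcal M_d)=Q(\mathcal C)+\sum_{i,j}\Big[\sum_{h\le r-d_j}A_{ij}^h+\sum_{h\le d_i}B_{ij}^h+\sum_{h\le\min\{r-d_j,\,d_i\}}H_{ij}^h\Big].$$

The covariance of $Q(\mathcal V)$ and $Q(\mathcal V')$ is twice the trace of the product of the two projectors, and the squared cosine between our two lines is $\varrho_{ij}$. Hence the triples $(A_{ij}^h,B_{ij}^h,H_{ij}^h)$ have mean $(1,1,0)$ and covariance $2\Sigma_{ij}$. They are independent, and identically distributed over $h$. By Donsker's theorem,
$$(2r)^{-1/2}\big(Q(\mathcal M_{\lfloor rx\rfloor})-n^2r\big)\xrightarrow{d}\mathcal G(x)\tag{10}$$
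in the uniform norm.

Suppose that $x_i\ne x_i'$. For $h/r$ between these values, the plane $(i,i,h)$ contributes two different members of $\{0,A,B,A+B+H\}$ to the two fields. Their difference has positive variance, and so does $\mathcal G(x)-\mathcal G(x')$. A continuous Gaussian process on a compact metric space with this property has an almost surely unique maximiser (Kim and Pollard, 1990, Lemma 2.6). Now (9) and (10) give the convergence of $D/r$.

Along $t\iota_1$, for $0\le t\le1/2$, the process $\mathcal G(t\iota_1)-\mathcal G(0)$ is a non-degenerate Brownian motion. The maximiser is therefore almost surely non-zero, which implies $\mathbb P(D=0)\to0$. The isometry $e_{ij}^h\mapsto e_{ij}^{-h}$ sends $\mathcal M_d$ to $\mathcal M_{(r,\dots,r)-d}$. Thus the limit law is symmetric about the centre of the cube, and bounded convergence gives the statement on the mean.

For (Z), both $\eta_h^R$ and $\eta_h^L-\varepsilon_h$ tend to zero geometrically in $L^2$ as $h\to\infty$. By the law of large numbers, $\Upsilon_d=\sum_j\mu_jd_j+o_p(r)$ uniformly on $\mathcal D$. By (9) and (10), $\max_d|\Lambda_d-\Lambda_0|=O_p(\sqrt r)$. The drift therefore dominates, which proves part 2. ∎

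### 5.4 Further Remarks

**Remark 2.** The spurious zeros approach the origin slowly. Let $n=1$, let $b^\circ$ be invertible, and let $d\ge1$ be selected. By (4), the estimator near $\theta^d$ is asymptotically normal with non-singular covariance, so that $\hat b(0)$ is of exact order $T^{-1/2}$. The geometric mean of the moduli of the $d$ spurious zeros is thus of exact order $T^{-1/(2d)}$. For $T=160$ and $d=2$, this scale is about $0.28$.

**Remark 3.** The effect does not rest on non-generic partial indices. Part 1 of Theorem 2 and the bound $2^{-N}$ use only delays $d\in\{0,1\}^n$, and the corresponding copies have generic partial indices.

**Remark 4.** For the Blanchard-Quah data, Funovits (2020) selects a SVARMA(1,2) model with $(\kappa,k)=(1,0)$. He also reports that Velasco's method yields an invertible SVARMA(1,1) model. The former regime contains a copy of every model of the latter kind, with both shocks delayed by one period. We have not re-examined the data, and our results do not show that the finding is spurious. They show that the best regime at given orders is not by itself evidence of non-invertibility.

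## 6 Conclusion and Future Research

Under Assumptions 1–3, a single short column of the MA polynomial makes the ML estimator of the partial indices asymptotically random. For the exact MA likelihood and the periodic likelihood, an invertible system with several short columns is declared non-invertible more often than not. With many superfluous lags, zero-padding typically pushes all but a vanishing fraction of the additional zeros inside the unit circle. The smallest regime compatible with the law of the data remains estimable, by the penalty in Corollary 1.

Three extensions are left open: estimated shock densities, non-compact parameter sets, and an overspecified AR order. The last produces common factors, for which the local theory is different already in the invertible case (Dacunha-Castelle and Gassiat, 1999).

## Appendix: Proof of Lemma 2

On $\Theta$, the Laurent coefficients of $b^{-1}$ and $K_\theta^{-1}$, and their derivatives in $\theta$, are bounded by $C\rho^{|h|}$ for some $\rho<1$. For (P) and (Z), the suprema over $\Theta$ of $|\varepsilon_t(\theta)-\tilde\varepsilon_t(\theta)|$ and of the corresponding difference of gradients therefore have $L^2$ norms at most $C\rho^{\min\{t,T-t\}}$. The suprema of the residuals and of their gradients are bounded in $L^2$, and the $\psi_i$ are Lipschitz. Summing over $t$ and applying the Cauchy-Schwarz inequality proves the claim.

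For (E), we use a circulant embedding with period $M=T+q$. If $b(z)$ is applied to the periodic extension of $\varepsilon_{1-q},\dots,\varepsilon_T$, the outputs at $t=1,\dots,T$ have exactly the MA law. Integrating out the other $q$ outputs, collected in $v\in\mathbb R^{nq}$, gives
$$\ell_T(\theta)=\sum_{t=1}^M\log F(x_t)-\sum_{\zeta^M=1}\log|\det b(\zeta)|+\log\int e^{g(\theta,v)}dv,$$
$$g(\theta,v)=\sum_{t=1}^M\big[\log F(x_t+\xi_t)-\log F(x_t)\big].$$
Here $x_t$ and $\xi_t$ result from applying $b(z)^{-1}$ to the periodic extensions of $(a(z)y_1,\dots,a(z)y_T,0)$ and $(0,\dots,0,v)$, respectively.

The first two terms together differ from $\tilde\ell_T$ by $O_p(1)$, as do their gradients. This follows from the argument for (P) and the error bound for Riemann sums of Lipschitz functions.

For the last term, let $\tau_t$ be the cyclic distance from $t$ to $\{T+1,\dots,T+q\}$. Then $|\xi_t|+|\nabla\xi_t|\le C\rho^{\tau_t}|v|$. Since $b(z)\xi_t$ reproduces $v$, some component of some $\xi_t$ with $\tau_t\le q$ has modulus at least $c|v|$. For scalar $x$ and $\xi$, the assumptions on $f_i$ imply
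$$\log f_i(x+\xi)-\log f_i(x)\le\min\big\{C(1+x^2)|\xi|^{1/2},\ C(1+x^2)-c|\xi|\big\}.$$
We use the second bound for the large component and the first for all others. Put
$$R_T=C\sum_t\rho^{\tau_t/2}\sup_\Theta\big(1+|x_t|^2+|\nabla x_t|^2\big).$$
Then $R_T=O_p(1)$ and, for sufficiently large $C$ and small $c$, uniformly on $\Theta$,
$$g\le R_T(1+|v|^{1/2})-c|v|,\qquad|g|+|\nabla g|\le R_T(1+|v|^2).$$
Thus $\int e^gdv$ is bounded above and below, and $\int|\nabla g|e^gdv$ is bounded above, by positive continuous functions of $R_T$. The logarithm of the integral and its gradient are therefore uniformly $O_p(1)$. ∎
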